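# Consumption and investment under a small uniform Expected Shortfall bound: the exact order of the gain for adapted strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Black–Scholes market with deterministic coefficients and nonzero market price of risk $\theta$. Wealth must stay positive, and at every time its Expected Shortfall at level $\alpha<1/2$ may not exceed a fraction $\zeta$ of the pure bond investment. We optimize over all adapted strategies. For power utility of terminal wealth with exponent in $(0,1)$, the best gain over the bond has, as $\zeta\to0$, the exact order
$$\zeta^{\beta}\,|\ln\zeta|^{(1-\beta)/2},\qquad \beta=\exp\Big(-\frac{\int_0^T|\theta_t|^2\,dt}{2(\alpha^{-1}-1+\ln\alpha)}\Big).$$
We also find the exact order when there is consumption, and we construct strategies attaining these orders. For $\zeta=0$ only the bond satisfies the bound. Thus the Expected Shortfall arbitrage of the Black–Scholes model is removed by continuous monitoring and positive wealth together, although neither removes it alone.

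## 1 Introduction

An investor trades and consumes during an interval $[0,T]$. At every date the Expected Shortfall (ES) of the wealth, measured against the pure bond investment, has to stay below a fraction $\zeta$ of that investment. This uniform risk bound was introduced by Klüppelberg and Pergamenchtchikov [14]. They solved the resulting utility maximization problems, in several parameter regimes, among controls whose portfolio and consumption proportions are deterministic. For small $\alpha$ and $\zeta$ they found that the best such control buys no stock and consumes the fraction $\zeta$. The same class of controls is used for logarithmic utility in [15] and for jump diffusions by Nguyen [16].

We ask how much a small bound $\zeta$ is worth to an investor who may use *all* adapted controls. Two known facts suggest opposite answers. The results of [14] suggest that the investor can obtain an amount of order $\zeta$. On the other hand, Armstrong and Brigo [1] showed that the Black–Scholes market contains an ES-arbitrage at every confidence level: selling a far out-of-the-money digital option gives a position with zero price and negative ES at maturity. This suggests an amount of order one, even for $\zeta=0$.

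The answer lies in between. The investor can compound the allowance $\zeta$ into an amount of order $\zeta^{\beta}|\ln\zeta|^{(1-\beta)/2}$, and no more. The exponent $\beta<1$ is explicit and decays exponentially in the cumulated squared market price of risk. The optimal value is therefore Hölder continuous at $\zeta=0$ but not Lipschitz continuous. For small $\zeta$, the riskless strategy of [14] obtains a vanishing fraction of the attainable gain.

Earlier work on adapted strategies concerns other constraints or other questions. Bounds at maturity are studied by Basak and Shapiro [4] and, for ES in incomplete markets, by Hu, Pesenti and Shi [11]. Herdegen and Khan [10] characterize arbitrage for coherent risk measures in one period. Cuoco, He and Isaenko [6] and Armstrong, Brigo and Tse [2] bound the *conditional* risk of the current position over a short window, which amounts to a position limit. The bound of [14] restricts only the unconditional laws of the wealth and permits arbitrarily large positions. Constraints on these laws appear in the hedging problems of Jiao, Klopfenstein and Tankov [12] and of Briand, Elie and Hu [5]. We know of no earlier result on the order of the gain in the adapted problem, or on whether the gain tends to zero.

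For the lower bound we sell a stream of digital options on disjoint rare events. Repeated sales of digital options also occur in [2], under the conditional constraint. Our estimates for the events follow the idea of Pickands' double sum method [17]. For the upper bound we use a deflator with a decreasing part, as is customary for wealth constraints since He and Pagès [9]. We estimate its tail by comparing arithmetic and geometric averages, a device familiar from Asian options [13]. Hölder exponents that decay exponentially in time are known from flows of log-Lipschitz vector fields [3], and the mechanism here is analogous.

Section 2 describes the model and the risk bound. Section 3 states the problems and results and compares them with the deterministic case. Section 4 contains the proofs, except for two lemmas proved in the Appendix.

## 2 Formulating the Problem

### 2.1 The Model

The market is that of [14]. It consists of a bond and $d$ stocks with deterministic coefficients and nonsingular volatility matrix. It is driven by a $d$-dimensional Brownian motion $W$ with augmented filtration $(\mathcal F_t)$. The interest rate $r_t$ is bounded, and $\theta_t\in\mathbb R^d$ is the market price of risk. We write
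$$R_t=\int_0^tr_u\,du,\qquad \|\theta\|_t^2=\int_0^t|\theta_u|^2du,$$
and assume throughout that $0<\|\theta\|_T<\infty$.

### 2.2 The Control Processes

A control $\varsigma=(y,c)$ consists of the volatility $y_t\in\mathbb R^d$ of the portfolio and the consumption rate $c_t\ge0$. The wealth satisfies
$$dX_t=X_t(r_t+y_t'\theta_t)\,dt-c_t\,dt+X_ty_t'\,dW_t,\qquad X_0=x>0. \tag{2.1}$$
A control is *admissible* if it is progressively measurable, $\int_0^T(|y_t|^2+c_t)\,dt<\infty$ a.s., and $X$ is positive on $[0,T]$. As in [14], $\mathcal V$ is the class of admissible controls, and $\mathcal U$ is the subclass for which $y_t$ and $c_t/X_t$ are deterministic.

We work with the relative gain over the bond and the normalized consumption,
$$G_t=\frac{X_t}{xe^{R_t}}-1>-1,\qquad \hat c_t=\frac{c_t}{xe^{R_t}}.$$
Then
$$dG_t=(1+G_t)\,y_t'(dW_t+\theta_t\,dt)-\hat c_t\,dt,\qquad G_0=0. \tag{2.2}$$

### 2.3 The Cost Function

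For $0<\gamma_1,\gamma_2<1$ put
$$J(x,\varsigma)=\mathbf E\Big(\int_0^Tc_t^{\gamma_1}\,dt+X_T^{\gamma_2}\Big).$$
The pure bond strategy $y=0$, $c=0$ has the value $(xe^{R_T})^{\gamma_2}$.

### 2.4 The Downside Risk Measure

Fix $0<\alpha<1/2$ and put $K=1/\alpha$. For a random variable $\xi$ with $\mathbf E\xi^-<\infty$ and lower quantiles $\lambda_u(\xi)$, define the tail mean
$$m(\xi)=K\int_0^\alpha\lambda_u(\xi)\,du .$$
We use the standard representations (see [18] and [8, Section 4.4])
$$m(\xi)=\max_{a\in\mathbb R}\{a-K\,\mathbf E(a-\xi)^+\}=\min\{\mathbf E\,\eta\xi:\ 0\le\eta\le K,\ \mathbf E\eta=1\}. \tag{2.3}$$
The minimum is attained by a function of $\xi$. In particular, $m$ is monotone, superadditive, positively homogeneous and continuous in $L^1$. Moreover, $m(\xi+a)=m(\xi)+a$ and $m(\xi)\le\mathbf E\xi$.

**Definition 2.1.** The Expected Shortfall of $\varsigma\in\mathcal V$ at time $t$ is $\mathrm{ES}_t=xe^{R_t}-m(X_t)$. For $0\le\zeta<1$, let $\mathcal V_\zeta$ be the set of $\varsigma\in\mathcal V$ with $\mathrm{ES}_t\le\zeta xe^{R_t}$ on $[0,T]$. Equivalently,
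$$m(G_t)\ge-\zeta,\qquad 0\le t\le T. \tag{2.4}$$

On $\mathcal U$ this is the definition of [14]. For laws with atoms we have taken the usual coherent version.

## 3 Problems and Solutions

Define
$$\ell=2(K-1-\ln K),\qquad \beta_t=e^{-\|\theta\|_t^2/\ell},\qquad \Psi_t=\Psi_t(\zeta)=\zeta^{\beta_t}\,|\ln\zeta|^{(1-\beta_t)/2}. \tag{3.1}$$
We write $u(\zeta)\asymp v(\zeta)$ if $u/v$ stays between two positive constants for all sufficiently small $\zeta>0$.

### 3.1 The Investment Problem

We measure the terminal wealth first by its tail mean and then by its utility.

**Problem 1.** Maximize $m(G_T)$, or $\mathbf E X_T^\gamma$, over $\varsigma\in\mathcal V_\zeta$.

**Theorem 3.1.** *Let $0<\gamma<1$. As $\zeta\to0$,*
$$\sup_{\varsigma\in\mathcal V_\zeta}m(G_T)\asymp\Psi_T(\zeta),\qquad \sup_{\varsigma\in\mathcal V_\zeta}\mathbf EX_T^\gamma-(xe^{R_T})^\gamma\asymp\Psi_T(\zeta). \tag{3.2}$$
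*Both orders are attained by one family of controls, which does not depend on $\gamma$. These controls have $c=0$ and $X_t\ge xe^{R_t}/2$.*

**Remark 3.2.** (i) Let $z_\alpha$ be the standard normal $\alpha$-quantile, and suppose $|z_\alpha|>\|\theta\|_T$. For $\varsigma\in\mathcal U$ the formula for the tail mean in [14, Section 2.4] gives
$$1+m(G_T)\le e^{-(|z_\alpha|-\|\theta\|_T)\|y\|_T}.$$
So (2.4) forces $\|y\|_T=O(\zeta)$, and on $\mathcal U$ both gains in (3.2) are $O(\zeta)$.

(ii) The restriction $\gamma<1$ is necessary. Keep $(1-\zeta)x$ in the bond and invest $\zeta x$ with volatility $n\theta$. This satisfies (2.4), and $\mathbf EX_T\to\infty$ as $n\to\infty$.

### 3.2 The Consumption and Investment Problem

**Problem 2.** Find $J^*(x,\zeta)=\sup_{\varsigma\in\mathcal V_\zeta}J(x,\varsigma)$.

**Theorem 3.3.** *Let $0<\gamma_1,\gamma_2<1$ and $q=(1-\gamma_1)^{-1}$. As $\zeta\to0$,*
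$$J^*(x,\zeta)-(xe^{R_T})^{\gamma_2}\asymp\Big(\int_0^T\Psi_t(\zeta)^{q\gamma_1}dt\Big)^{1/q}=\zeta^{\gamma_1\beta_T+o(1)}. \tag{3.3}$$
*If $|\theta_t|$ is bounded and bounded away from zero near $T$, then*
$$J^*(x,\zeta)-(xe^{R_T})^{\gamma_2}\asymp\zeta^{\gamma_1\beta_T}\,|\ln\zeta|^{\gamma_1(3-\beta_T)/2-1}. \tag{3.4}$$

**Remark 3.4.** Suppose $r\ge0$ and $|z_\alpha|>2\|\theta\|_T$. By [14, Section 3.3], for small $\zeta$ the optimal control in $\mathcal U$ is riskless, and its gain over the bond is of order $\zeta^{\gamma_1}$. By (3.3) it obtains only the fraction $\zeta^{\gamma_1(1-\beta_T)+o(1)}$ of the gain available in $\mathcal V$.

**Example 3.5.** For $\alpha=0.05$ we have $\ell\approx32$. If $|\theta_t|\equiv0.4$, then $\beta_T\approx e^{-T/200}$, which is about $0.90$ for $T=20$.

**Remark 3.6.** The following heuristic explains (3.1); the proofs do not rely on it. Measure time by $\|\theta\|_t^2$, and let $\psi$ be $\zeta$ plus the option premia collected so far. A newly sold option first raises the ES and lowers it only later. For $\psi$ to grow at a large rate $\rho$, the options must therefore be decided within a time of order $1/\rho$.

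The best such options have price about $\rho^{-1/2}e^{-\ell\rho}$. Positivity of wealth allows the investor to sell about $\rho^2$ of them per unit time. Hence $\psi'=\rho\psi$ with $\psi\approx\rho^{1/2}e^{-\ell\rho}$, which leads to (3.1). The constant $\ell$ can be read off from Dufresne's identity [7]: for a Brownian motion $B$ it gives $\mathbf P(\rho\int_0^\infty e^{B_u-\rho u}du\le\alpha)=e^{-(\ell+o(1))\rho}$.

### 3.3 The Zero Risk Bound

Choose dates $0=t_0<t_1<\dots<t_n=T$ with $\|\theta\|_{t_i}^2=i\|\theta\|_T^2/n$. The largest ES-arbitrage that survives monitoring at these dates is
$$\mathcal A_n=\sup\{m(G_T):\ \varsigma\in\mathcal V,\ m(G_{t_i})\ge0\text{ for }1\le i\le n\}.$$

**Theorem 3.7.**

1. *The only control in $\mathcal V_0$, up to null sets, is the pure bond strategy.*
2. *We have $\mathcal A_n>0$ for every $n$. There is $C>0$ such that $e^{-Cn}\le\mathcal A_n\le e^{-n/C}$ for all large $n$.*
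3. *If wealth may become negative, there is a self-financing strategy without consumption such that $m(G_t)\ge0$ on $[0,T]$ and $m(G_T)>0$. Its gain is bounded above and is a true martingale under the risk-neutral measure.*

**Remark 3.8.** Part 1 has no analogue for Value-at-Risk. A control that leaves the bond only after $T/2$, and only on an $\mathcal F_{T/2}$-event of probability less than $\alpha$, has nonpositive Value-at-Risk at all times. The close parallel between the two risk measures found in [14] for $\mathcal U$ thus does not extend to $\mathcal V$.

**Conclusion.** A uniform ES bound on positive wealth is effective, since the attainable gain vanishes with $\zeta$. However, the allowance can be compounded, so a small bound is worth far more than its nominal size. Our results determine the optimal gains up to constant factors. They do not identify these factors or the exact optimizer for fixed $\zeta>0$.

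## 4 Proofs

Throughout, $\zeta$ is sufficiently small and $C$ denotes positive constants that may change from line to line. They never depend on $\zeta$, the control, or a time or summation index.

### 4.1 Preliminaries

**Lemma 4.1.** *Let $m(\xi)\ge0$. Then $K\mathbf E\xi^-\le m(\xi^+)$. If moreover $0\le\varepsilon<1$ and $\eta$ is bounded with $0\le\eta\le(1-\varepsilon)K\,\mathbf E\eta$, then*
$$\mathbf E\eta\xi^-\le(1-\varepsilon)\,\mathbf E\eta\xi^+ .$$

*Proof.* For $u\ge\alpha$ we have $\lambda_u(\xi)\ge m(\xi)\ge0$. Hence $m(\xi)=m(\xi^+)-K\mathbf E\xi^-$, which gives the first claim. For the second we may assume $\mathbf E\eta=1$. Then $\mathbf E\eta\xi^-\le(1-\varepsilon)K\mathbf E\xi^-\le(1-\varepsilon)m(\xi^+)$, and $m(\xi^+)\le\mathbf E\eta\xi^+$ by (2.3). $\square$

*Time change.* Put $s(t)=\|\theta\|_t^2$ and $S=s(T)$. Let $B$ be the Brownian motion on $[0,S]$ with $B_{s(t)}=\int_0^t\theta_u'dW_u$. Continue it beyond $S$ by an independent Brownian motion, and let $(\mathcal G_s)$ be its augmented filtration. Set
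$$Z_s=e^{-B_{s\wedge S}-(s\wedge S)/2},\qquad d\mathbf Q=Z_S\,d\mathbf P,\qquad \widetilde B_s=B_s+s\wedge S .$$
Then $\mathbf Q$ is the risk-neutral measure and $\widetilde B$ is a $\mathbf Q$-Brownian motion. The symbols $\mathbf E$ and $m$ always refer to $\mathbf P$.

Every $(\mathbf Q,\mathcal G_s)$-martingale $M$ on $[0,S]$ with $M_0=0$ has the form $\int H\,d\widetilde B$. Let $\hat c\ge0$ be deterministic and suppose that
$$G_t=M_{s(t)}-\int_0^t\hat c_u\,du \tag{4.1}$$
is at least $-3/4$. By (2.2), $G$ is then the gain of the admissible control with $y_t=H_{s(t)}\theta_t/(1+G_t)$ and $c_t=xe^{R_t}\hat c_t$.

*The growth rate.* For $s\ge0$ define
$$\rho_0=\frac1\ell\ln\frac{|\ln\zeta|^{1/2}}{\zeta},\qquad \rho(s)=\rho_0e^{-s/\ell},\qquad \psi(s)=\zeta e^{\int_0^s\rho(u)du}=|\ln\zeta|^{1/2}e^{-\ell\rho(s)}. \tag{4.2}$$
Then $\Psi_t=\psi(s(t))$, and $\rho(s)\asymp\rho_0\asymp|\ln\zeta|$ uniformly on $[0,S]$.

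*The kernel.* For $w\ge0$ let
$$f(w)=\frac1{Ke^w-K+1},\qquad A(w)=2(K-1)\int_0^wf(v)\,dv=2\ln\big(K-(K-1)e^{-w}\big).$$
Differentiation gives
$$-f'=f+(K-1)f^2=Ke^{-w-A(w)}. \tag{4.3}$$
Since $f(0)=1$, the measure $\nu(dw)=-f'(w)\,dw$ is a probability measure. From (4.3) and $A(\infty)=2\ln K$ we obtain, for $v,w\ge 0$,
$$e^{-Kv}\le\frac{f(w+v)}{f(w)}\le e^{-v},\qquad \int_0^\infty f^2\,dw=\frac{\ell}{2(K-1)^2},\qquad \int A\,d\nu=\frac{\ell}{K-1}. \tag{4.4}$$

### 4.2 A Family of Strategies

The next lemma, proved in Section A.1, supplies the events on which the options are written.

**Lemma 4.2.** *There is a constant $N\ge1$ with the following property. Put $h=N/\rho_0^2$, $s_k=kh$ and $\rho_k=\rho(s_k)$. For small $\zeta$ there are disjoint events $D_k$, $0\le k\le S/h$, such that $D_k$ is $\mathbf Q$-independent of $\mathcal G_{s_k}$ and*
$$\mathbf Q(D_k)\ge\frac{\psi(s_k)}{C\rho_0},\qquad \frac{\mathbf E\,\mathbf Q(D_k|\mathcal G_s)}{\mathbf Q(D_k)}\le e^{-A(\rho_k(s-s_k))}+\frac C{\rho_0},\quad s_k\le s\le S. \tag{4.5}$$

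Let $L$ be a large constant, chosen below. Put $g(s)=\psi(s)e^{-Ls}$ for $s\ge0$ and $g(s)=\zeta$ for $s<0$. For small $\zeta$ we have $0\le g'/g\le\rho_0$ on $(0,S+h]$. Define the premia
$$\pi_k=\varepsilon_0\big(g(s_{k+1})-g(s_k)\big).$$
Since $\pi_k\le2\varepsilon_0N\psi(s_k)/\rho_0$, we can fix $\varepsilon_0\in(0,1)$, independent of $L$ and $\zeta$, such that $\pi_k\le\mathbf Q(D_k)/2$. For $0\le n\le S/h$ set
$$M^n_s=\sum_{k<n}\pi_k\Big(1-\frac{\mathbf Q(D_k|\mathcal G_s)}{\mathbf Q(D_k)}\Big),\qquad \Pi_n=\sum_{k<n}\pi_k=\varepsilon_0\big(g(s_n)-\zeta\big).$$
Each $M^n$ is a $\mathbf Q$-martingale starting at $0$. Because the $D_k$ are disjoint,
$$-1/2\le M^n_s\le\Pi_n. \tag{4.6}$$

**Proposition 4.3.** *There are constants $L$ and $w_0$ such that, for small $\zeta$ and all $n$,*
$$m(M^n_s)\ge-\zeta,\qquad 0\le s\le S, \tag{4.7}$$
$$m(M_s^n)\ge\Pi_n-K\,\mathbf E(\Pi_n-M^n_s)\ge\Pi_n/8,\qquad s_n+w_0/\rho(S)\le s\le S. \tag{4.8}$$

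*Proof.* We may assume $n\ge1$. The function $F=1-Ke^{-A}$ increases from $1-K$ to $1-1/K>1/2$. By (4.3),
$$F(0)+\int_0^\infty F'(w)e^{-w}dw=\int_0^\infty F(w)e^{-w}dw=0. \tag{4.9}$$
The terms of $M^n_s$ with $s_k>s$ vanish. Let $a$ be the sum of the remaining premia. Then (2.3) and (4.5) give
$$m(M^n_s)\ge a-K\,\mathbf E(a-M^n_s)\ge\sum_{k<n,\ s_k\le s}\pi_k\Big(F\big(\rho_k(s-s_k)\big)-\frac C{\rho_0}\Big). \tag{4.10}$$
Choosing $w_0$ with $F(w_0)=1/4$ yields (4.8).

The right side of (4.10) is nondecreasing for $s\ge s_{n-1}$. It therefore suffices to bound it below by $-\zeta$ for $s\le s_{n-1}$. Fix such an $s$ and write $\rho=\rho(s)$.

For $s_k\le u\le s$ we have $F(\rho_k(s-s_k))\ge F(\rho(s-u))$. The part of the last grid interval beyond $s$ has $dg$-mass at most $2Ng(s)/\rho_0$. Hence the right side of (4.10) is at least
$$\varepsilon_0\Big(\int_0^sF\big(\rho(s-u)\big)\,dg(u)-\frac{Cg(s)}{\rho}\Big), \tag{4.11}$$
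where $C$ does not depend on $L$. Integration by parts over $(-\infty,s]$ shows that the integral equals
$$F(0)g(s)-F(\infty)\zeta+\int_0^\infty F'(w)\,g(s-w/\rho)\,dw .$$
For almost all $u<s$, including negative $u$, we have $(\ln g)'(u)\le\rho-L+\rho_0(s-u)/\ell$. Consequently
$$g(s-w/\rho)\ge g(s)\,e^{-w}\Big(1+\frac{Lw-Cw^2}{\rho}\Big),\qquad w\ge0,$$
again with $C$ independent of $L$. By (4.9), the expression (4.11) is at least
$$-\zeta+\frac{\varepsilon_0g(s)}{\rho}\Big(L\int_0^\infty F'(w)\,we^{-w}dw-C\Big).$$
The last integral is positive. We choose $L$ so that the bracket is nonnegative. $\square$

For $0\le t\le T$ let $n(t)$ be the largest $n\ge0$ with $s_n+w_0/\rho(S)\le s(t)$, and put $n(t)=0$ if there is none. Then $0\le s(t)-s_{n(t)}\le C/\rho_0$, so $\Psi_t/C\le g(s_{n(t)})\le\Psi_t$. Note that $\zeta+\Pi_n/8\ge\varepsilon_0g(s_n)/8$ and $M^0=0$. Proposition 4.3 therefore gives a constant $\varepsilon_1\in(0,1)$ with
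$$\zeta+m\big(M^{n(t)}_{s(u)}\big)\ge\varepsilon_1\Psi_t\,\mathbf 1_{\{t\le u\}},\qquad 0\le t,u\le T. \tag{4.12}$$
Since $\zeta/\Psi_T\to0$, we also have
$$\Pi_{n(t)}\le\Psi_T,\qquad \Pi_{n(T)}\asymp\Psi_T. \tag{4.13}$$

### 4.3 An Upper Bound for All Controls

The deflator is provided by the following lemma, proved in Section A.2.

**Lemma 4.4.** *There is $K_*\in(1,K)$, depending only on $\alpha$, with the following property. For small $\zeta$ there are positive continuous functions $\kappa,\Theta$ on $[0,S]$ with $\Theta(0)=1$, and a positive $(\mathcal G_s)$-adapted process $Y$, bounded in $L^2$ and with deterministic $Y_0\le2$, such that*
$$d(\Theta Y)=-\Theta Y\,dB-K\kappa\Theta\,\mathbf 1_{\{Y>1\}}\,ds. \tag{4.14}$$
*Moreover, uniformly in $0\le s\le S$,*

1. $\Theta(s)\asymp\zeta/\psi(s)$;
2. $\mathbf P(Y_s>1)\ge\alpha$;
3. $\mathbf EY_s^{-p}\le2K$, *where* $p=\rho(S)-1$;
4. $\mathbf E(Y_S-K_*)^+\le C\psi(S)$.

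**Proposition 4.5.** *For small $\zeta$ and every $\varsigma\in\mathcal V_\zeta$,*
$$\frac{\mathbf E\,Y_SG_T^+}{\Psi_T}+\mathbf E\int_0^T\frac{Y_{s(t)}\,\hat c_t}{\Psi_t}\,dt\le C, \tag{4.15}$$
$$\mathbf E(G_T^+)^a\le C\Psi_T,\qquad\text{where } a=1-1/\rho(S). \tag{4.16}$$

*Proof.* Put $\mathcal Y_t=\Theta(s(t))Y_{s(t)}$. By (4.14), $d\mathcal Y_t=-\mathcal Y_t\theta_t'dW_t-\eta_t\,dt$, where $\eta_t$ is a deterministic nonnegative multiple of $\mathbf 1_{\{Y_{s(t)}>1\}}$. By (2.2) and Itô's formula,
$$\mathcal Y_t(1+G_t)+\int_0^t\big(\mathcal Y_u\hat c_u+\eta_u(1+G_u)\big)du$$
is a nonnegative local martingale. Its expectation at $T$ is therefore at most $Y_0$. Also $\mathbf E(\mathcal Y_T+\int_0^T\eta_t\,dt)=Y_0$. Subtracting $1-\zeta$ times this identity and writing $\xi_t=G_t+\zeta$, we get
$$\mathbf E\,\mathcal Y_T\xi_T+\mathbf E\int_0^T\mathcal Y_t\hat c_t\,dt+\int_0^T\mathbf E\,\eta_t\xi_t\,dt\le2\zeta. \tag{4.17}$$
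We have $m(\xi_t)\ge0$, and $\eta_t\le K\mathbf E\eta_t$ by Lemma 4.4(2). By Lemma 4.1 the last term on the left is nonnegative.

Next put $\eta=Y_S\wedge K_*$ and $\varepsilon=(1-K_*/K)/2$. Jensen's inequality and Lemma 4.4(3) give $\mathbf E\eta\ge(2K+1)^{-1/p}$, which tends to $1$. So $\eta\le(1-\varepsilon)K\mathbf E\eta$ for small $\zeta$, and Lemma 4.1 gives $\mathbf E\eta\xi_T\ge\varepsilon\,\mathbf E\eta\xi_T^+$. As $\xi_T^-\le1$, it follows from Lemma 4.4(4) that
$$\mathbf EY_S\xi_T\ge\varepsilon\,\mathbf EY_S\xi_T^+-\mathbf E(Y_S-K_*)^+\ge\varepsilon\,\mathbf EY_SG_T^+-C\Psi_T .$$
Inserting this in (4.17) and using Lemma 4.4(1) proves (4.15).

Finally, $a/(1-a)=p$, so Hölder's inequality gives
$$\mathbf E(G_T^+)^a\le(\mathbf EY_SG_T^+)^a(\mathbf EY_S^{-p})^{1-a}\le C\Psi_T^{\,a}.$$
By (4.2), $\Psi_T\ge e^{-\ell\rho(S)}$, whence $\Psi_T^{\,a}\le e^\ell\Psi_T$. $\square$

### 4.4 Proof of Theorem 3.1

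Let $\varsigma\in\mathcal V_\zeta$ and $\lambda=\lambda_\alpha(G_T)^+$. Since $\mathbf P(G_T^+\ge\lambda)\ge1/2$, (4.16) gives $\lambda^a\le C\Psi_T<1$. Hence $m(G_T)\le\lambda\le\lambda^a\le C\Psi_T$. For small $\zeta$ we have $\gamma\le a<1$, and then
$$(1+G_T)^\gamma-1\le\min\{G_T^+,(G_T^+)^\gamma\}\le(G_T^+)^a .$$
With (4.16) this proves both upper bounds.

For the lower bounds take $G_t=M^{n(T)}_{s(t)}$ and $c=0$, and write $\Pi=\Pi_{n(T)}$. By (4.6) and (4.7), this control belongs to $\mathcal V_\zeta$ and has $G\ge-1/2$. By (4.8), $m(G_T)\ge\Pi/8$. Since $K>2$, (4.8) also gives $\mathbf E(\Pi-G_T)\le7\Pi/16$. The slope of $(1+v)^\gamma$ is at most $2\gamma$ for $v\ge-1/2$. Hence for small $\zeta$
$$\mathbf E(1+G_T)^\gamma\ge(1+\Pi)^\gamma-\tfrac78\gamma\Pi\ge1+\tfrac1{16}\gamma\Pi .$$
Now apply (4.13). $\square$

### 4.5 Proof of Theorem 3.3

Put $I=\int_0^T\Psi_t^{q\gamma_1}dt$. As $\beta_t$ is continuous and nonincreasing, $I^{1/q}=\zeta^{\gamma_1\beta_T+o(1)}$. In particular $\Psi_T=o(I^{1/q})$.

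Let $\varsigma\in\mathcal V_\zeta$. For small $\zeta$ we have $q\gamma_1\le p$. Hölder's inequality, (4.15) and Lemma 4.4(3) then give
$$\mathbf E\int_0^T\hat c_t^{\gamma_1}dt\le\Big(\mathbf E\int_0^T\frac{Y_{s(t)}\hat c_t}{\Psi_t}dt\Big)^{\gamma_1}\Big(\int_0^T\Psi_t^{q\gamma_1}\,\mathbf EY_{s(t)}^{-q\gamma_1}dt\Big)^{1/q}\le CI^{1/q}.$$
By Theorem 3.1 the terminal wealth adds at most $C\Psi_T$ to the gain. This proves the upper bound in (3.3).

For the lower bound we divide the capital among the strategies $M^{n(t)}$ according to the probability density $\omega(t)=\Psi_t^{q\gamma_1}/I$. Set
$$\hat c_t=\varepsilon_1\omega(t)\Psi_t,\qquad G_u=\int_0^T\omega(t)\,M^{n(t)}_{s(u)}\,dt-\int_0^u\hat c_t\,dt .$$
The first integral is a finite convex combination of the martingales $M^n$. Thus $G$ has the form (4.1), and $-1/2-\Psi_T\le G\le\Psi_T$. Concavity of $m$ and (4.12) give $m(G_u)\ge-\zeta$, so the control is in $\mathcal V_\zeta$.

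Since $q\gamma_1+1=q$, we have $\int_0^T\hat c_t^{\gamma_1}dt=\varepsilon_1^{\gamma_1}I^{1/q}$. By Lemma 4.1, $K\mathbf E(G_T+\zeta)^-\le\Psi_T+\zeta$. Therefore
$$\mathbf E(1+G_T)^{\gamma_2}\ge1-\mathbf EG_T^-\ge1-2\Psi_T ,$$
and the loss in terminal utility is $o(I^{1/q})$. This proves (3.3).

Under the additional assumption on $\theta$, the derivative $\frac{d}{dt}\ln\Psi_t=|\theta_t|^2\rho(s(t))$ is of exact order $|\ln\zeta|$ on a fixed interval ending at $T$. Since $\Psi_t$ is nondecreasing, $I\asymp\Psi_T^{q\gamma_1}/|\ln\zeta|$. This is (3.4). $\square$

### 4.6 Proof of Theorem 3.7

For every admissible control, $1+G_t+\int_0^t\hat c_u\,du$ is a nonnegative $\mathbf Q$-local martingale. Hence both this process and $G$ are $\mathbf Q$-supermartingales.

(1) A control in $\mathcal V_0$ belongs to every $\mathcal V_\zeta$. By (4.16), $\mathbf E(G_T^+\wedge1)\le C\Psi_T(\zeta)\to0$, so $G_T\le0$. Since $\mathbf EG_T\ge m(G_T)\ge0$, we get $G_T=0$. The supermartingale above thus starts at $1$ and ends at $1+\int_0^T\hat c_u\,du$. It follows that $\hat c=0$ and $G\equiv0$, and then $y=0$.

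(2) Let $D=\{Z_S/Z_{S-S/n}>2K\}$. Then $\mathbf Q(D)\ge2K\,\mathbf P(D)$, and $\mathbf Q(D)\ge e^{-Cn}$ by the Gaussian tail estimate. The gain
$$G_t=\tfrac12\big(\mathbf Q(D)-\mathbf Q(D|\mathcal G_{s(t)})\big)$$
vanishes at $t_1,\dots,t_{n-1}$. By (2.3), $m(G_T)\ge(\mathbf Q(D)-K\mathbf P(D))/2\ge\mathbf Q(D)/4$. This is the digital option argument of [1], and it gives the lower bound.

For the upper bound fix $2<K'<K''<K$ and a control with $m(G_{t_i})\ge0$ for all $i$. Let $t_{i-1}\le t\le t_i$, and let $\eta$ be $\mathcal F_t$-measurable with $0\le\eta\le K'$ and $\mathbf E\eta=1$. Put $\tilde\eta=\eta Z_{s(t_i)}/Z_{s(t)}$. Then $\mathbf E\tilde\eta=1$, and for large $n$
$$\mathbf E(\tilde\eta-K'')^+\le\mathbf Q\big(Z_{s(t_i)}/Z_{s(t)}>K''/K'\big)\le e^{-n/C}.$$
In particular, for large $n$ Lemma 4.1 applies to $\tilde\eta\wedge K''$ and $G_{t_i}$. Using also the supermartingale property and $G_{t_i}>-1$, we obtain
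$$\mathbf E\eta G_t\ge\mathbf E\tilde\eta G_{t_i}\ge-e^{-n/C}.$$
By (2.3), the control satisfies the uniform bound at the level $\alpha'=1/K'\in(\alpha,1/2)$ with $\zeta=e^{-n/C}$. The tail mean is nondecreasing in the level, so Theorem 3.1 for $\alpha'$ gives the claim.

(3) For $i\ge1$ apply Section 4.2 to the increments of $B$ on $\Delta_i=(2^{-i}S,2^{1-i}S]$, with the length of $\Delta_i$ in place of $S$. By (4.13) we can choose $\zeta$, depending on $i$, so that the total premium $\Pi$ is at least $16\zeta$. Multiply the resulting martingale by $2^{3-i}/\Pi$. This gives a $\mathbf Q$-martingale $\widetilde M^i\le2^{3-i}$ which is zero before $\Delta_i$ and stopped at the end of $\Delta_i$. By Proposition 4.3,
$$m(\widetilde M^i_s)\ge-2^{-i-1}\ \text{ on }\Delta_i,\qquad m(\widetilde M^i_s)\ge2^{-i}\ \text{ for }s\ge2^{1-i}S .$$
Each $\widetilde M^i_s$ has mean at least $-2^{-i-1}$ under both $\mathbf P$ and $\mathbf Q$, and is at most $2^{3-i}$. Hence $M_s=\sum_i\widetilde M^i_s$ converges in $L^1(\mathbf P)$ and in $L^1(\mathbf Q)$. So $M$ is a $\mathbf Q$-martingale with $M_0=0$ and $M\le8$. For $s\in\Delta_i$, superadditivity and $L^1$-continuity of $m$ give
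$$m(M_s)\ge-2^{-i-1}+\sum_{j>i}2^{-j}>0 .$$
By martingale representation, $G_t=M_{s(t)}$ is the gain of a self-financing strategy. $\square$

## Appendix

For $0\le s\le S$ put
$$z(s)=\sqrt{2\ell\rho(s)},\qquad \phi_s(u)=\frac{2(K-1)\rho(s)}{z(s)}\,f\big(\rho(s)(u-s)\big)\mathbf 1_{\{u>s\}} .$$
By (4.4), $\phi_s$ has norm one in $L^2(0,\infty)$. Let $\varphi$ and $\overline\Phi$ be the standard normal density and tail function. By (4.2), uniformly on $[0,S]$,
$$\overline\Phi(z(s))\asymp\frac{e^{-z(s)^2/2}}{z(s)}\asymp\frac{\psi(s)}{\rho_0}. \tag{A.1}$$

### A.1 Proof of Lemma 4.2

All indices range over the integers in $[0,S/h]$. Put $z_k=z(s_k)$ and
$$\xi_k=-\int_0^\infty\phi_{s_k}\,d\widetilde B,\qquad \Gamma_k=\{\xi_k>z_k\},\qquad D_k=\Gamma_k\setminus\bigcup_{j>k}\Gamma_j .$$
The events $D_k$ are disjoint, and $D_k$ depends only on the increments of $\widetilde B$ after $s_k$. Under $\mathbf Q$ the $\xi_k$ are jointly Gaussian with mean zero and variance one. Until $N$ is chosen, the constants $C$ do not depend on it.

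*Correlations.* Fix $k$. For $j>k$ let $\Delta=s_j-s_k$ and
$$d_j=\rho_0\min(1,\rho_0\Delta)=\min\big(\rho_0,N(j-k)\big)\ge1 .$$
The correlation of $\xi_k$ and $\xi_j$ is
$$a_j=\frac{\sqrt{\rho_k\rho_j}}{\int_0^\infty f^2dw}\int_0^\infty f\big(\rho_k(v+\Delta)\big)f(\rho_jv)\,dv .$$
We bound it from above by (4.4) and the Cauchy–Schwarz inequality. We bound it from below by (4.4) and $f(\rho_jv)\ge f(\rho_kv)$. This gives
$$e^{-K\rho_k\Delta-\Delta/(2\ell)}\le a_j\le e^{-\rho_k\Delta}.$$
Put $\sigma_j^2=z_k^2(1-a_j^2)$ and $b_j=z_k(z_j-a_jz_k)$. Since $z_j/z_k=e^{-\Delta/(2\ell)}$ and $\Delta\le S$, we have for small $\zeta$
$$\frac{d_j}C\le\sigma_j^2\le Cd_j,\qquad b_j\ge\frac{d_j}C,\qquad 0\le\frac{z_k}{z_j}-a_j\le\frac{Cd_j}{\rho_0}. \tag{A.2}$$

*Overlaps.* Put $V=z_k(\xi_k-z_k)$ and $U_j=z_k(\xi_j-z_j)$. Then
$$U_j=a_jV+\sigma_j\mathcal N_j-b_j,$$
where the $\mathcal N_j$ are standard normal and the vector $(\mathcal N_j)_{j>k}$ is independent of $\xi_k$. For $v\ge0$ we have $\mathbf Q(V>v|\Gamma_k)\le e^{-v}$. Distinguishing the cases $V>b_j/2$ and $V\le b_j/2$, we find
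$$\mathbf Q(\Gamma_j|\Gamma_k)\le e^{-b_j/2}+e^{-b_j^2/(8\sigma_j^2)}\le2e^{-d_j/C}.$$
The same case distinction bounds the conditional density of $U_j$ on $(0,\infty)$ by $2\sigma_j^{-1}e^{-d_j/C}$. Hence
$$\mathbf Q(0<U_j\le u\,|\,\Gamma_k)\le Cu\,e^{-d_j/C},\qquad u\ge0. \tag{A.3}$$
Moreover,
$$\sum_{j>k}e^{-d_j/C}\le\sum_{i\ge1}e^{-Ni/C}+S\rho_0^2e^{-\rho_0/C}.$$
Choose $N$ so large that the right side is at most $1/4$ for all small $\zeta$. Then $\mathbf Q(D_k)\ge\mathbf Q(\Gamma_k)/2$, and (A.1) gives the first inequality in (4.5). The same estimate with a larger constant shows that $\sum_{j>k}d_je^{-d_j/C}$ is bounded.

*Change of measure.* Let $s_k\le s\le S$ and
$$\tau_j=\int_0^s\phi_{s_j}(u)\,du=\frac{A\big(\rho_j(s-s_j)^+\big)}{z_j}.$$
We have $\mathbf E\,\mathbf Q(D_k|\mathcal G_s)=\mathbf E_{\mathbf Q}(Z_s^{-1}\mathbf 1_{D_k})$ and $Z_s^{-1}=e^{\widetilde B_s-s/2}$. The Cameron–Martin formula gives
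$$\mathbf E\,\mathbf Q(D_k|\mathcal G_s)=\mathbf Q\big(\xi_k>z_k+\tau_k,\ \xi_j\le z_j+\tau_j\text{ for all }j>k\big).$$
Condition on $\xi_k=v+\tau_k$ and use $\varphi(v+\tau_k)\le e^{-z_k\tau_k}\varphi(v)$ for $v>z_k$. The last probability is then at most
$$e^{-z_k\tau_k}\,\mathbf Q\big(\Gamma_k,\ U_j\le z_k(\tau_j-a_j\tau_k)\text{ for all }j>k\big).$$
Since $z_j\tau_j\le z_k\tau_k\le2\ln K$, (A.2) yields
$$z_k(\tau_j-a_j\tau_k)\le z_k\tau_k\Big(\frac{z_k}{z_j}-a_j\Big)\le\frac{Cd_j}{\rho_0}.$$
As $D_k=\Gamma_k\cap\{U_j\le0\text{ for all }j>k\}$, it follows from (A.3) that
$$\mathbf E\,\mathbf Q(D_k|\mathcal G_s)\le e^{-z_k\tau_k}\mathbf Q(D_k)+\frac C{\rho_0}\,\mathbf Q(\Gamma_k)\sum_{j>k}d_je^{-d_j/C}.$$
Here $z_k\tau_k=A(\rho_k(s-s_k))$ and $\mathbf Q(\Gamma_k)\le2\mathbf Q(D_k)$. This proves the second inequality in (4.5). $\square$

### A.2 Proof of Lemma 4.4

*Construction.* Put
$$\delta=\frac{\ell}{2(K-1)(K+2)}\in(0,1),\qquad K_*=\frac{K(1+\delta)}{1+\delta+\delta^2},\qquad C_1=6K+1+\frac1\ell .$$
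For all $s\ge0$ define
$$b(s)=\delta e^{\rho(S)(s-S)/4},\qquad \kappa=\rho(1+b),\qquad \mu=\kappa+\delta\rho b+C_1,\qquad \Theta(s)=e^{-\int_0^s\mu(u)du}.$$
The correction $b$ serves to make $K_*$ strictly smaller than $K$. On $[0,S]$ we have $\rho\le\kappa\le2\rho$, and $\int_0^S\rho b\,ds\le C$. This proves (1).

Let $x_0=\ln\rho_0/(2(K-1)\rho_0)$. Define $Y$ on $[0,S]$ by $Y_0=e^{x_0}$ and
$$d\ln Y=-dB+\Big(\mu-\frac12-K\kappa\,Y^{-1}\mathbf 1_{\{Y>1\}}\Big)ds .$$
A one-dimensional equation with unit diffusion coefficient and bounded measurable drift has a unique strong solution [19]. As the drift is bounded, all positive and negative moments of $Y$ are bounded on $[0,S]$. Itô's formula gives (4.14).

*Proof of (2).* Put $\varepsilon=3K/\rho_0$. On an enlarged space let $\chi$ solve
$$d\chi=-\kappa\,dB+\kappa^2\big(1+\varepsilon-K\mathbf 1_{\{\chi>0\}}\big)ds .$$
We take $\chi_0$ independent of $B$, with density proportional to $\exp\big(2(1+\varepsilon)v-2Kv^+\big)$. In the clock $\int_0^s\kappa^2du$, the process $\chi$ is a Brownian motion with two-valued drift, and this density is invariant for it. Hence for all $s$
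$$\mathbf P(\chi_s>0)=\frac{1+\varepsilon}K=\alpha+\frac3{\rho_0}.$$
Consider the event
$$\Omega_0=\Big\{\chi_0\le\kappa(0)x_0,\ \ \sup_{s\le S}|\chi_s|\le\delta\rho(S)\Big\}.$$
The first condition fails with probability at most $e^{-2(K-1-\varepsilon)\rho_0x_0}\le2/\rho_0$.

The new clock runs for at most $4S\rho_0^2$ units. On each unit interval, $|\chi|$ is bounded by its initial value plus $K$ plus the oscillation of a Brownian motion. By stationarity, the second condition therefore fails with probability at most $C\rho_0^2e^{-\rho_0/C}\le1/\rho_0$. Thus $\mathbf P(\Omega_0^c)\le3/\rho_0$.

The process $\Lambda=\ln Y-\chi/\kappa$ is absolutely continuous, with
$$\Lambda'=\Big(\delta\rho b+C_1-\frac12-\kappa\varepsilon+\frac{\kappa'}{\kappa}\,\frac\chi\kappa\Big)+K\kappa\big(\mathbf 1_{\{\chi>0\}}-Y^{-1}\mathbf 1_{\{Y>1\}}\big).$$
On $\Omega_0$ the first bracket is nonnegative, because $\kappa\varepsilon\le6K$, $|\chi/\kappa|\le\delta$ and $|\kappa'/\kappa|\le1/\ell+\rho b$. The second bracket is nonnegative whenever $\Lambda<0$, since then $Y>1$ implies $\chi>0$. On $\Omega_0$ we have $\Lambda_0\ge0$, and so $\Lambda\ge0$ throughout. Therefore
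$$\mathbf P(Y_s>1)\ge\mathbf P(\chi_s>0)-\mathbf P(\Omega_0^c)\ge\alpha .$$

*Proof of (3).* On $[0,S]$ we have $p+1\le\kappa\le\mu$. The drift of $Y^{-p}$ is
$$\Big(\frac{p(p+1)}2-p\mu\Big)Y^{-p}+pK\kappa\,Y^{-p-1}\mathbf 1_{\{Y>1\}}\le\frac{p\mu}2\big(2K-Y^{-p}\big).$$
Since $Y_0^{-p}\le1$, taking expectations gives (3).

*Proof of (4).* For $s\le S$ define
$$\Sigma_s=\frac K{\Theta(s)}\int_s^\infty\kappa(u)\Theta(u)\,\frac{Z_s}{Z_u}\,du .$$
For $u\ge S$ we have $Z_u=Z_S$ and $b(u)\ge\delta$, so that $K\kappa(u)\le K_*\mu(u)$. Since $\int_S^\infty\mu\Theta\,du=\Theta(S)$, it follows that $\Sigma_S\le K_*$.

By (4.14), the process $V=\Theta(Y-\Sigma)/Z$ has absolutely continuous paths, with $V'=K\kappa\Theta Z^{-1}\mathbf 1_{\{Y\le1\}}$. If $V_s>0$ and $Y_s\le1$, then $\Sigma_s<1$. Hence, path by path,
$$V_S^+\le V_0^++K\int_0^S\kappa(s)\Theta(s)Z_s^{-1}\mathbf 1_{\{\Sigma_s<1\}}ds .$$
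Multiply by $Z_S$ and take expectations. The pair $(\Sigma_s,Z_S/Z_s)$ is independent of $Z_s$, so
$$\Theta(S)\,\mathbf E(Y_S-K_*)^+\le Y_0\,\mathbf Q(\Sigma_0<Y_0)+K\int_0^S\kappa(s)\Theta(s)\,\mathbf Q(\Sigma_s<1)\,ds. \tag{A.4}$$
We claim that
$$\mathbf Q(\Sigma_s<e^v)\le C\,e^{2(K-1)\rho(s)v}\,\frac{\psi(s)}{\rho_0},\qquad 0\le s\le S,\quad 0\le v\le x_0. \tag{A.5}$$
Given (A.5), the first term on the right of (A.4) is at most $C\zeta$ by the choice of $x_0$. The second is at most $C\zeta$ by (1). Dividing by $\Theta(S)\asymp\zeta/\psi(S)$ then proves (4).

It remains to prove (A.5). Fix $s$ and write $\rho=\rho(s)$, $z=z(s)$, $u=s+w/\rho$ and $\hat b(w)=b(u)$. Since $\rho(\cdot)$ is decreasing and $\ln(1+\hat b)\ge\hat b-\hat b^2/2$,
$$\ln\frac{\kappa(u)\Theta(u)}{\rho\,\Theta(s)}\ge-w+H(w)-\frac{Cw}\rho,\qquad H(w)=\hat b(w)-\frac{\hat b(w)^2}2-(1+\delta)\int_0^w\hat b .$$
We have $b(s)\le\hat b(w)\le b(s)e^{w/4}$, $b(s)\le\delta$ and $f(w)\le e^{-w}$. By (4.3), (4.4) and the choice of $\delta$,
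$$\int H\,d\nu\ge\int_0^\infty\Big((K-1)\hat bf^2-\delta\hat bf-\frac K2\hat b^2f\Big)dw\ge b(s)\Big(\frac{\ell}{2(K-1)}-\frac43\delta-K\delta\Big)\ge0 .$$
Furthermore, $\ln(Z_s/Z_u)\ge\widetilde B_{u\wedge S}-\widetilde B_s-w/(2\rho)$, and $Ke^{-w}dw=e^{A(w)}\nu(dw)$ by (4.3). Therefore
$$\Sigma_s\ge\int\exp\Big(A(w)+H(w)-\frac{Cw}\rho+\widetilde B_{u\wedge S}-\widetilde B_s\Big)\nu(dw).$$
Jensen's inequality, (4.4) and integration by parts give
$$\ln\Sigma_s\ge\frac\ell{K-1}-\frac C\rho+\int_s^Sf\big(\rho(u-s)\big)\,d\widetilde B_u .$$
Equivalently,
$$2(K-1)\rho\ln\Sigma_s\ge z^2-C+z\int_s^S\phi_s\,d\widetilde B .$$
Under $\mathbf Q$ the last integral is centred Gaussian with variance at most one. Put $\tau=C+2(K-1)\rho v$. For small $\zeta$ we have $\tau\le C+\ln\rho_0\le z^2/2$, and hence
$$\mathbf Q(\Sigma_s<e^v)\le\overline\Phi\Big(z-\frac\tau z\Big)\le\frac2z\,e^{-z^2/2+\tau}.$$
By (A.1) this is (A.5). $\square$
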